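# Marginal likelihood tuning of penalized estimators for non-equispaced design regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weights of a least-squares penalty are often chosen by reading the penalty as a prior and maximizing the marginal likelihood. We give risk bounds for this procedure in Gaussian regression with an arbitrary design. For every sum of norms, the resulting posterior mean satisfies an oracle inequality with an absolute constant, without entropy or eigenvalue conditions. For the lasso and the group lasso, the penalized estimator itself satisfies the same inequality up to the square root of the *largest* eigenvalue of the normalized Gram matrix, and this power cannot be lowered. For blockwise wavelet penalties with geometrically increasing weights the factor disappears. The tuned estimator then attains the classical minimax rate over a wide range of Besov balls, adaptively, on every design and without logarithmic loss. This answers a question of Amato, Antoniadis and Pensky. We also show that tuning only a scale and a cut-off loses a logarithmic factor, and that the same procedure applied to total variation denoising loses a power of the sample size.

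**Key words:** Empirical Bayes, wavelet kernel, group lasso, log-concave prior, oracle inequality, Besov spaces.

## 1 Introduction

Suppose that $y_i=f(x_i)+\varepsilon_i$, $i=1,\dots,n$, where the $x_i$ are arbitrary fixed points and the errors are independent, centered and Gaussian. Their variance is known, and we rescale it to one. Amato, Antoniadis and Pensky (2006), cited below as AAP, estimate $f$ by least squares penalized with a weighted sum of Euclidean norms of blocks of wavelet coefficients. Their rate theorem concerns every design, but the smoothing parameter in it depends on the unknown regularity. Since the estimator is a posterior mode, they propose in their Section 5 to choose the parameters by empirical Bayes, and they leave open whether the optimal rate is then attained.

The question arises for any penalty. Marginal likelihood tuning is used for the Bayesian lasso (Park and Casella (2008)) and for convex regularization in imaging (Vidal et al. (2020)). Quadratic penalties, for which the likelihood is explicit and the mode equals the mean, are well understood (Wahba (1985), Szabó et al. (2013)). Johnstone and Silverman (2005) treat spike and slab priors in an orthonormal basis. Rousseau and Szabó (2017) obtain contraction rates for general empirical Bayes posteriors under testing and entropy conditions. The closest work is that of Agapiou and Savva (2024), who apply this theory to Laplace wavelet priors in white noise and obtain adaptive contraction rates, with logarithmic factors on part of the Besov scale.

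Contraction of the posterior does not control its mode, and the two can behave very differently (Castillo et al. (2015)). Rates for the mode are available with deterministic tuning (Haris et al. (2018), Agapiou and Wang (2024)), and adaptation on arbitrary designs is possible by model selection (Baraud (2000), Birgé and Massart (2000)). We know of no earlier risk bound on general designs for a non-quadratic penalized estimator tuned by marginal likelihood.

We obtain such bounds in three steps. First, for every log-concave prior, the squared error of the posterior mean is controlled by the gap between the true and the marginal log-likelihood. In contrast with the bounds of Leung and Barron (2006) and Dalalyan and Tsybakov (2008), the likelihood is not tempered. Second, for every norm penalty, the error of the mode exceeds that of the mean by at most a noiseless approximation term. Third, for block penalties, the marginal likelihood controls this term as well.

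Section 2 fixes the notation. Section 3 contains the oracle inequalities and the adaptive rates. Section 4 gives three examples which show the limits of the method, and Section 5 some comments. All proofs are in the Appendix.

## 2 Wavelet kernels, norm penalties and priors

We identify a function with the vector of its values at the design points. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_n^2=|\cdot|^2/n$. Positive constants $c,C$ may change from line to line. They are absolute, except in statements about wavelets, where they may depend on the basis and on the numbers $d,L,\gamma$ below.

### 2.1 Wavelet series expansions

Let $\{\psi_g:g\in G_j,\ j\ge0\}$ be a periodized tensor product orthonormal wavelet basis on $[0,1)^d$, generated by a continuous compactly supported scaling function $\phi$ and wavelet. The constant function is included in level $0$. Put $\varphi_g=2^{-jd/2}\psi_g$ for $g\in G_j$. We use two properties.

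**(W1)** For $g\in G_j$, $|\varphi_g(x)|\le C$ and the support of $\varphi_g$ has diameter at most $C2^{-j}$ on the torus. A dyadic cube of side $2^{-j}$ meets at most $C$ of these supports.

**(W2)** There is an integer $h$ such that $\sum_{j-h<l\le j}\sum_{g\in G_l}|\varphi_g(x)|\ge c$ for all $x$ and all $j\ge h$.

To see (W2), note that $\sum_{l<j}\sum_{g\in G_l}\psi_g^2=\sum_k\phi_{jk}^2$ for $j\ge1$. This function lies between $c2^{jd}$ and $C2^{jd}$, because $\sum_k\phi_{jk}=2^{jd/2}$ and the supports have bounded overlap. Subtract the identities for $j+1$ and $j-h+1$, with $h$ large, and use (W1).

For $1\le p\le\infty$ and $s>d/p$, let $\mathcal B^s_p(\rho)$ be the set of $f=\sum_g\beta_g\varphi_g$ with
$$\|(\beta_g)_{g\in G_j}\|_p\le\rho\,2^{-j(s-d/p)},\qquad j\ge0 .$$
For sufficiently regular wavelets this is a ball of $B^s_{p,\infty}$, so upper bounds on it cover every value of the third Besov index.

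### 2.2 Log-concave priors

Let $\Pi$ be a log-concave probability measure on $\mathbb R^n$, possibly carried by a subspace. Write $\bar f=\bar f(y)$ for the posterior mean and put
$$U(y)=-\log\int e^{-|y-\theta|^2/2}\,\Pi(d\theta).$$
The marginal density of the data is $(2\pi)^{-n/2}e^{-U}$. When $y=f+\varepsilon$, the true log-likelihood exceeds the marginal one by
$$\ell=U(y)-|\varepsilon|^2/2 .$$
Its expectation $\kappa(f)=EU(f+\varepsilon)-n/2$ is the Kullback–Leibler divergence of $N(f,I)$ from the marginal law.

### 2.3 Norm penalties

For $j=1,\dots,q$, let $X_j$ be a nonzero $n\times m_j$ matrix and $R_j$ a norm on $\mathbb R^{m_j}$. Put $m=\sum m_j$ and $X\beta=\sum X_j\beta_j$. For $\tau\in[0,\infty)^q$ let
$$R_\tau(\beta)=\sum_j\tau_j^{-1}R_j(\beta_j),$$
where $\tau_j=0$ forces $\beta_j=0$. The penalized estimator is
$$\hat f_\tau=X\hat\beta_\tau,\qquad \hat\beta_\tau\in\operatorname{argmin}_\beta\left\{\tfrac12|y-X\beta|^2+R_\tau(\beta)\right\}.\tag{1}$$
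The value of the same problem without noise is the approximation term
$$A_\tau(f)=\min_\beta\left\{\tfrac12|f-X\beta|^2+R_\tau(\beta)\right\}.$$

The vector $\hat\beta_\tau$ is a posterior mode for the prior density $\pi_\tau\propto e^{-R_\tau}$. Under this prior $X\beta$ is log-concave, which defines $U_\tau,\bar f_\tau,\ell_\tau$ and $\kappa_\tau$.

### 2.4 Block penalties and wavelet kernels

In a *block penalty*, each $R_j(\beta_j)$ is a sum $\sum_B|\beta_B|$ over a partition of the coordinates. A block $B$ has size $L_B$, columns $X_B$ and scale $\tau_B=\tau_j$. Blocks with $X_B=0$ affect neither the fits nor the marginal likelihood and are removed. The prior covariance of $X\beta$ is the kernel matrix
$$K_\tau=\sum_BK_B,\qquad K_B=(L_B+1)\tau_B^2X_BX_B^T .$$

The *wavelet kernel penalty* is the block penalty with $X_j=(\varphi_g(x_i))_{i\le n,\,g\in G_j}$ for $0\le j\le J_n=\lceil\log^2n\rceil$. Each level is divided in any way into blocks of size at most $L$. By (W1), at most $Cn(J_n+1)$ columns remain.

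For $d=1$, (1) is then criterion (17) of AAP with $\tau_j=2^{1+j/2}/(n\lambda^2\sqrt{\Gamma_j})$, except that we also penalize the constant. We place the prior on the wavelet coefficients, whereas AAP write it in terms of kernel coefficients. Their weights $\Gamma_j=2^{\mu j}$, $\mu>1$, and cut-off $J$ correspond to
$$\tau_j=\tau_0\,2^{-\gamma j}\,\mathbf 1\{j\le J\},\qquad\gamma=(\mu-1)/2 .\tag{2}$$
We fix any $\gamma>0$ and consider the larger family
$$\mathcal W_\gamma=\{\tau:\ 0\le\tau_{j+1}\le2^{-\gamma}\tau_j\ \text{ for } 0\le j<J_n\}.$$

## 3 Penalized estimation with marginal likelihood tuning

Given a nonempty closed set $\mathcal T\subset[0,\infty)^q$, let $\hat\tau$ be a measurable maximizer of the marginal likelihood,
$$\hat\tau\in\operatorname{argmin}_{\tau\in\mathcal T}U_\tau(y).$$
Its existence is checked in the Appendix. No hyperprior, grid or additional penalty is used. The benchmark is
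$$\mathcal O(f)=\inf_{\tau\in\mathcal T}\kappa_\tau(f)+q\log(n+m).$$

### 3.1 Arbitrary norms

The first theorem says that a large marginal likelihood guarantees an accurate posterior mean.

**Theorem 3.1** *For every log-concave prior on $\mathbb R^n$ and every $f\in\mathbb R^n$,*
$$E|\bar f-f|^2\le28\,\kappa(f).$$
*Moreover, there is a closed set $\Omega$ with $P(\varepsilon\in\Omega)\ge1/2$ such that, for every value of $\varepsilon$,*
$$|\bar f-f|^2+\kappa(f)\le C\{\ell_++1+\operatorname{dist}(\varepsilon,\Omega)^2\}.\tag{3}$$

The next theorem makes this uniform in the weights and passes from the mean to the mode.

**Theorem 3.2** *Let the matrices $X_j$, the norms $R_j$ and the vector $f$ be arbitrary.*

*(i) For $t>0$, with probability at least $1-e^{-t}$, simultaneously for all $\tau\in[0,\infty)^q$,*
$$|\bar f_\tau-f|^2+\kappa_\tau(f)\le C\{(\ell_\tau)_++q\log(n+m)+t\}.$$

*(ii) We have $E|\bar f_{\hat\tau}-f|^2+E\kappa_{\hat\tau}(f)\le C\,\mathcal O(f)$.*

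*(iii) For all $\tau$ and $y$,*
$$|\hat f_\tau-f|^2\le|\bar f_\tau-f|^2+4A_\tau(f),\qquad\kappa_\tau(f)\le A_\tau(f)+U_\tau(0).$$

Thus the tuned penalized estimator can miss the benchmark only through $A_{\hat\tau}(f)$, that is, only by smoothing too much.

### 3.2 Block penalties

For a block penalty define
$$\Delta=\Big\|\sum_B\frac{L_B\,X_BX_B^T}{\operatorname{tr}(X_BX_B^T)}\Big\|_{\rm op}\ge1 .$$
For the lasso, $\Delta$ is the largest eigenvalue of the Gram matrix of the normalized columns. For orthonormal columns it equals one, whatever the block sizes.

**Theorem 3.3** *For every block penalty, every $\tau$ and every $f$,*
$$c\left\{\Delta^{-1/2}A_\tau(f)+\log\det(I+K_\tau^2)\right\}\le\kappa_\tau(f)\le A_\tau(f)+\tfrac12\log\det(I+K_\tau).\tag{4}$$
*Consequently $E|\hat f_{\hat\tau}-f|^2\le C\sqrt\Delta\;\mathcal O(f)$.*

No lower bound on eigenvalues, restricted or otherwise, is assumed.

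### 3.3 The wavelet kernel estimator

For wavelets, $\Delta$ can be as large as the number of levels when design points cluster. On $\mathcal W_\gamma$ this costs nothing. Let $\mathcal D_j$ be the set of half-open dyadic cubes of side $2^{-j}$, and let $n_Q$ be the number of design points in $Q$, counted with multiplicity.

**Theorem 3.4** *Consider the wavelet kernel penalty on any design of size $n\ge3$. For all $\tau\in\mathcal W_\gamma$ and all $f$,*
$$A_\tau(f)\le C\{\kappa_\tau(f)+1\}.\tag{5}$$
*Hence, for every nonempty closed $\mathcal T\subset\mathcal W_\gamma$,*
$$E\|\hat f_{\hat\tau}-f\|_n^2\le\frac Cn\Big[\inf_{\tau\in\mathcal T}\Big\{A_\tau(f)+\sum_{j\le J_n}\sum_{Q\in\mathcal D_j}\log(1+n_Q\tau_j^2)\Big\}+\log^3n\Big].\tag{6}$$
*The same bound holds for $\bar f_{\hat\tau}$.*

**Theorem 3.5** *Let $\mathcal T=\mathcal W_\gamma$, $1\le p\le\infty$ and $s>(d+\gamma)/p$. For every design,*
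$$\sup_{f\in\mathcal B^s_p(\rho)}E\|\hat f_{\hat\tau}-f\|_n^2\le C'n^{-2s/(2s+d)} .$$
*More generally, suppose that for each $j$ the design meets at most $D_02^{j\delta}$ cubes of $\mathcal D_j$, where $0<\delta\le d$. Then the bound holds with $C'n^{-2s'/(2s'+\delta)}$, where $s'=s-(d-\delta)/p$. The same is true of $\bar f_{\hat\tau}$. The constant $C'$ depends only on $s,p,\rho,\delta,D_0,d,L,\gamma$ and the basis.*

The first rate is the classical minimax rate for regular designs (see Donoho and Johnstone (1998) for $d=1$). The estimator uses none of $s,p,\rho,\delta$. Since $\gamma$ may be arbitrarily small, the range comes arbitrarily close to the condition $s>d/p$ for continuity. For $d=1$ it contains the range $s>1/p+\gamma+1/2$ of Theorem 3.2 of AAP.

## 4 Three examples

### 4.1 A scale and a cut-off are not enough

If only $\lambda$ and $J$ are estimated, the answer to the question of AAP is negative. This is why the family (2) has to be enlarged.

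**Proposition 4.1** *Let $d=1$ and $x_i=(i-1)/n$, and let the wavelets be Lipschitz. Let $\mathcal T$ consist of the sequences (2) with $\tau_0\ge0$ and $0\le J\le J_n$. If $s>1+\gamma$, there is $c'>0$ such that, for all $p$ and all large $n$,*
$$\sup_{f\in\mathcal B_p^s(1)}E\|\hat f_{\hat\tau}-f\|_n^2\ge c'(\log n/n)^{2s/(2s+1)} .$$

### 4.2 Total variation denoising

In the next two examples $q=1$, the penalty is the $\ell_1$ norm and $\mathcal T=[0,\infty)$. The $n\times n$ matrix $X_{ik}=\mathbf 1\{k\le i\}$ gives total variation denoising, which attains the rate $n^{-2/3}$ when suitably tuned (Mammen and van de Geer (1997)).

**Proposition 4.2** *For this matrix, $f_i=i/n$ and all large $n$,*
$$E\|\bar f_{\hat\tau}-f\|_n^2\le Cn^{-2/3},\qquad E\|\hat f_{\hat\tau}-f\|_n^2\ge cn^{-1/2}.$$

The cause is the effect found by Lassas and Siltanen (2004): many small Laplace increments add up to a nearly Gaussian process. The marginal likelihood exploits this, but the mode cannot.

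### 4.3 The factor $\sqrt\Delta$

**Proposition 4.3** *Let $n=1$ and $X=(1,\dots,1)$, so that $\Delta=m$. For all large $m$ there is an $f$ with $\mathcal O(f)\le C\log\Delta$ and $E|\hat f_{\hat\tau}-f|^2\ge c\sqrt\Delta$.*

So no smaller power of $\Delta$ is possible in Theorem 3.3.

## 5 Comments and discussion

Marginal likelihood tunes the posterior mean to the Kullback–Leibler benchmark for every norm penalty. Whether it also tunes the penalized estimator depends on how strongly the columns overlap. It does so for wavelet kernels on every design, and it fails for total variation on a regular grid.

The maximization need not be exact. By Theorem 3.2(i), an error $e$ in the maximal log-likelihood adds only $e$ to $\mathcal O(f)$. The proof of Theorem 3.5 uses only sequences for which $\log\tau_j$ is a broken line with one knot, so the search may be restricted to the closure of these.

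We have assumed Gaussian errors of known variance and measured the loss at the design points. The wavelet constants depend on the block length. Integrated loss and posterior medians are not treated.

## Appendix

### Standard inequalities

We use the following facts. See Brascamp and Lieb (1976) for (F1), Boucheron et al. (2013) for (F2) and (F3), and Kyung et al. (2010) for (F4).

**(F1)** The standard Gaussian law, and every posterior of a log-concave prior, satisfy $\operatorname{Var}(g)\le E|\nabla g|^2$.

**(F2)** If $P(\varepsilon\in\Omega)\ge1/2$, then $P(\operatorname{dist}(\varepsilon,\Omega)>r)\le e^{-r^2/2}$. Also $P(|\varepsilon|>\sqrt n+r)\le e^{-r^2/2}$.

**(F3)** $KL(P\|Q)\ge E_Pg-\log E_Qe^g$, and $KL$ does not increase under measurable maps.

**(F4)** The density proportional to $e^{-|\beta|}$ on $\mathbb R^l$ is that of a standard Gaussian vector times the square root of an independent $\chi^2_{l+1}$ variable. So, for a block penalty, $X\beta$ is conditionally $N(0,\sum_Bs_BK_B)$ with independent $s_B\sim\chi^2_{L_B+1}/(L_B+1)$.

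Differentiation gives $\nabla U(y)=y-\bar f(y)$ and $\nabla^2U=I-\Sigma$, where $\Sigma$ is the posterior covariance. By (F1), $0\preceq\nabla^2U\preceq I$. Since $U\ge0$, we get $|\nabla U|^2\le2U$, and hence
$$U(y+w)\le U(y)+\sqrt{2U(y)}\,|w|+|w|^2/2 .\tag{7}$$
For a norm penalty, $\pi_\tau(b+\beta)\ge e^{-R_\tau(\beta)}\pi_\tau(b)$, and therefore
$$U_\tau(y+X\beta)\le U_\tau(y)+R_\tau(\beta).\tag{8}$$
Let $\mathcal C_\tau=\{u:\langle u,X\beta\rangle\le R_\tau(\beta)\text{ for all }\beta\}$. For a block penalty this is $\{u:\tau_B|X_B^Tu|\le1\text{ for all }B\}$. If $\beta^*$ minimizes $\frac12|z-X\beta|^2+R_\tau(\beta)$, the optimality conditions are
$$u=z-X\beta^*\in\mathcal C_\tau,\qquad\langle u,X\beta^*\rangle=R_\tau(\beta^*).\tag{9}$$

### Proofs

PROOF OF THEOREM 3.1. Put $F(z)=|z|^2/2-U(f+z)$. Then $F(\varepsilon)=-\ell$, $Ee^{F(\varepsilon)}=1$, $\nabla F(\varepsilon)=\bar f-f$ and $\nabla^2F=\Sigma$. The tensor $\nabla^3F$ consists of the third central moments of the posterior. Let $a_r=E\|\nabla^rF(\varepsilon)\|^2$, where $\|\cdot\|^2$ is the sum of the squared entries.

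*Step 1.* We bound the third moments by ordering the eigenvalues, a device of Guan (2024). Fix $z$. Let $Z$ be the centered posterior vector in an eigenbasis of $\Sigma$, with variances $v_1\ge\dots\ge v_n$. Put
$$t_{ijk}=EZ_iZ_jZ_k,\qquad S_i=\sum_{j,k\ge i}t_{ijk}^2,\qquad V_i=\sum_{j,k\ge i}t_{ijk}Z_jZ_k .$$
By (F1), $\operatorname{Var}V_i\le4\sum_{j,k\ge i}t_{ijk}^2v_k\le4v_iS_i$. Thus $S_i=\operatorname{Cov}(Z_i,V_i)\le2v_i\sqrt{S_i}$, and
$$\|\nabla^3F\|^2\le3\sum_iS_i\le12\sum_iv_i^2=12\|\nabla^2F\|^2 .$$
In particular $a_3\le12a_2<\infty$.

*Step 2.* Let $c_k$ be the squared norm of the component of degree $k$ in the Hermite expansion of $F$. Then $a_r=\sum_kk(k-1)\cdots(k-r+1)c_k$. By Cauchy–Schwarz,
$$a_2^2\le a_1\sum_kk(k-1)^2c_k=a_1(a_2+a_3).$$
So $a_2\le13a_1$.

*Step 3.* We move along the gradient, in the spirit of Eldan and Lee (2018). As $F$ is convex, $z\mapsto z+\eta\nabla F(z)$ is a diffeomorphism for $\eta>0$. Changing variables in $Ee^F=1$ and applying Jensen's inequality gives
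$$0\ge E\Big[F(\varepsilon+\eta\nabla F)-\eta\langle\varepsilon,\nabla F\rangle-\tfrac{\eta^2}2|\nabla F|^2+\log\det(I+\eta\nabla^2F)\Big].$$
The first term is at least $F+\eta|\nabla F|^2$. The last is at least $\eta\operatorname{tr}\nabla^2F-\eta^2\|\nabla^2F\|^2/2$. Integration by parts gives $E\langle\varepsilon,\nabla F\rangle=E\operatorname{tr}\nabla^2F$. Hence, with $\kappa=\kappa(f)$,
$$\kappa\ge\eta a_1-\tfrac{\eta^2}{2}(a_1+a_2)\ge(\eta-7\eta^2)a_1 .$$
The choice $\eta=1/14$ yields $a_1\le28\kappa$.

*Step 4.* Let $\Omega=\{F\le-\kappa+2\sqrt{a_1},\ |\nabla F|\le2\sqrt{a_1}\}$. Since $\operatorname{Var}F\le a_1$, Chebyshev's and Markov's inequalities give $P(\varepsilon\in\Omega)\ge1/2$. Put $r=\operatorname{dist}(\varepsilon,\Omega)$. Expansion about a nearest point of $\Omega$ gives $|\nabla F(\varepsilon)|\le2\sqrt{a_1}+r$ and
$$-\ell\le-\kappa+2\sqrt{28\kappa}\,(1+r)+r^2/2\le-\kappa/2+57(1+r)^2 .$$
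These two inequalities imply (3). ∎

For Theorem 3.2 we need a finite approximation of the set of all weights. Write $N=n+m$.

**Lemma A.1** *There is a set $\mathcal N\subset[0,\infty)^q$ with $\log\#\mathcal N\le Cq\log N$ and the following property. For each $\tau$ with $\min U_\tau\le6n$ there is $\tau'\in\mathcal N$ such that*

*(a) $U_\tau\le(1+2/N)U_{\tau'}+3$ everywhere;*

*(b) $U_{\tau'}(y)\le U_\tau(y)+C$ whenever $U_\tau(y)\le6n$.*

PROOF. Rescale $R_j$ and $\tau_j$ so that $\max_b|X_jb|/R_j(b)=1$. Choose $b$ with $R_j(b)=|X_jb|=1$. By (8) and the definition of $U_\tau$,
$$2\tau_je^{-U_\tau(y)}\le\int_{\mathbb R}e^{-U_\tau(y+tX_jb)}\,dt\le\sqrt{2\pi}.$$
So the weights in question satisfy $\tau_j\le2e^{6n}$. The same inequality, with the continuity of $U_\tau(y)$ in $\tau$, shows that $\hat\tau$ exists.

Put $\eta=1/N$ and $\tau_*=1/(20N^2)$. Let $\mathcal N$ consist of the vectors whose coordinates are either $0$ or of the form $\tau_*(1+\eta)^i\le4e^{6n}$ with an integer $i\ge0$. Each coordinate takes at most $CN^2$ values. Obtain $\tau^0$ from $\tau$ by replacing the coordinates below $\tau_*$ by zero. Obtain $\tau'$ by rounding the other coordinates up to the grid.

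We have $e^{-\eta R_{\tau'}}\pi_{\tau'}\le\pi_{\tau^0}\le(1+\eta)^m\pi_{\tau'}$. The right inequality gives $U_{\tau'}\le U_{\tau^0}+1$. Under $\pi_{\tau'}$, the variable $R=R_{\tau'}(\beta)$ has a Gamma law of shape at most $m$, so $Ee^{R/2}\le2^m$. For $g=e^{-|y-X\beta|^2/2}\le1$, Hölder's inequality gives
$$(Eg)^{1+2\eta}\le E(ge^{-\eta R})\,\big(E(ge^{R/2})\big)^{2\eta}.$$
With the left inequality, this yields $U_{\tau^0}\le(1+2\eta)U_{\tau'}+2$.

Next, $e^{-U_\tau(y)}=Ee^{-U_{\tau^0}(y-W)}$, where $W$ is the contribution of the deleted coordinates. It is centered, and $|W|\le\tau_*T$ for a Gamma variable $T$ of shape at most $m$. Thus $E|W|^2\le1$ and
$$P(|W|>1/N)\le2^me^{-10N}\le\tfrac12e^{-6n}.$$
Jensen's inequality and $\nabla^2U_{\tau^0}\preceq I$ give $U_\tau\le U_{\tau^0}+1$, which proves (a). If $U_\tau(y)\le6n$, the tail bound shows that $U_{\tau^0}(y-w)\le U_\tau(y)+\log2$ for some $|w|\le1/N$. Then (7) gives $U_{\tau^0}(y)\le U_\tau(y)+C$, which proves (b). ∎

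PROOF OF THEOREM 3.2. Let $\Omega_\tau$ be the set given by Theorem 3.1, let $r_\tau=\operatorname{dist}(\varepsilon,\Omega_\tau)$, and put
$$Z=1+(|\varepsilon|-\sqrt n)_+^2+\max_{\tau'\in\mathcal N}r_{\tau'}^2 .$$
We claim that for all $\tau$,
$$|\bar f_\tau-f|^2+\kappa_\tau(f)\le C\{(\ell_\tau)_++Z\}.\tag{10}$$

Each $\Omega_\tau$ meets the centered ball of radius $2\sqrt n$, so $r_\tau\le|\varepsilon|+2\sqrt n$. If $|\varepsilon|>2\sqrt n$, then $r_\tau^2\le16Z$. If $|\varepsilon|\le2\sqrt n$ and $\ell_\tau>n$, then $r_\tau^2\le16\ell_\tau$. In both cases (3) gives (10).

Otherwise $U_\tau(y)\le3n$, and by (7), $U_\tau\le6n$ on the unit ball about $y$. Take $\tau'$ from Lemma A.1. Then $|U_\tau-U_{\tau'}|\le C$ on that ball. The Hessian of this difference has operator norm at most one, so its gradient at $y$ is bounded by a constant. Thus $|\bar f_\tau-\bar f_{\tau'}|\le C$ and $\ell_{\tau'}\le\ell_\tau+C$. Integrating (a) against $N(f,I)$ gives $\kappa_\tau\le2\kappa_{\tau'}+4$. Now (3) for $\tau'$ gives (10).

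By (F2) and a union bound, $Z\le C(q\log N+t)$ with probability at least $1-e^{-t}$. This proves (i) and shows that $EZ\le Cq\log N$. For $\tau\in\mathcal T$ we have $\ell_{\hat\tau}\le\ell_\tau$ and $E(\ell_\tau)_+\le\kappa_\tau+Ee^{-\ell_\tau}=\kappa_\tau+1$. This proves (ii).

For (iii), convexity and (8) show that $\bar u=y-\bar f_\tau=\nabla U_\tau(y)$ belongs to $\mathcal C_\tau$. (For the $\ell_1$ norm, a related observation is used by Dalalyan et al. (2018).) By (9), $\hat u=y-\hat f_\tau$ belongs to $\mathcal C_\tau$ and $\langle\bar u-\hat u,\hat f_\tau\rangle\le0$. Hence for every $\beta$,
$$\langle\hat f_\tau-\bar f_\tau,\hat f_\tau-X\beta\rangle=\langle\bar u-\hat u,\hat f_\tau-X\beta\rangle\le2R_\tau(\beta).$$
With $a=\bar f_\tau-f$ and $b=X\beta-f$, this reads
$$|\hat f_\tau-f-(a+b)/2|^2\le|a-b|^2/4+2R_\tau(\beta).$$
Therefore $|\hat f_\tau-f|^2\le|a|^2+|b|^2+4R_\tau(\beta)$, which gives the first assertion. Finally, $\nabla^2U_\tau\preceq I$, $\nabla U_\tau(0)=0$ and (8) give
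$$\kappa_\tau(f)\le U_\tau(f)\le U_\tau(0)+\tfrac12|f-X\beta|^2+R_\tau(\beta),\tag{11}$$
which gives the second. ∎

Two more lemmas bound $\kappa_\tau$ from below for block penalties. In them we drop the index $\tau$ and write $\lambda_1\ge\lambda_2\ge\dots$ for the eigenvalues of $K$.

**Lemma A.2** $\log\det(I+K^2)\le C\kappa(f)$.

PROOF. Put $D=\sum_i\min(1,\lambda_i^2)$. We first show that $D\le C\kappa(f)$. As $\kappa$ is convex and even, we may take $f=0$.

Let $T$ have the eigenvectors of $K$ and eigenvalues $\eta\min(\lambda_i,1/\lambda_i)$, where $\eta=1/32$. Put $T'=T(I-T)^{-1}$. Apply (F3) with $g(y)=-y^TT'y/2$, and then (F4). With $H_B=T^{1/2}K_BT^{1/2}$, we obtain
$$\kappa(0)\ge\tfrac12\{\log\det(I+T')-\operatorname{tr}T'\}-\log E\det\Big(I+\sum_Bs_BH_B\Big)^{-1/2}.$$
The first term is at least $-\operatorname{tr}(T'^2)/4\ge-\eta^2D$.

For the second, note that $\sum H_B\preceq I$, $\sum\operatorname{tr}H_B=\eta D$ and $\operatorname{tr}H_B\le L_B$. Write $s_B$ as the average of $L_B+1$ squares $\zeta^2$ of independent standard normal variables, and let $s_B'$ be the average of the $\min(\zeta^2,1)$. Since $\log(1+x)\ge x/2$ on $[0,1]$,
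$$\det\Big(I+\sum s_BH_B\Big)^{-1/2}\le\exp\Big(-\tfrac14\sum s_B'\operatorname{tr}H_B\Big).$$
We have $E\min(\zeta^2,1)>1/2$, so $Ee^{-a\min(\zeta^2,1)}\le e^{-a/4}$ for $0\le a\le1$. The right side therefore has expectation at most $e^{-\eta D/16}$. Hence $\kappa(0)\ge(\eta/16-\eta^2)D=D/1024$.

It remains to account for the size of the large eigenvalues. Let $V$ be spanned by the eigenvectors with $\lambda_i\ge1$, and let $r=\dim V\le D$. A superscript $V$ denotes compression to $V$. The matrices $M_B=(K^V)^{-1/2}K_B^V(K^V)^{-1/2}$ sum to the identity. Their traces $t_B$ satisfy $t_B\le L_B$ and $\sum t_B=r$. The weighted arithmetic–geometric mean inequality, applied in an eigenbasis of $\sum s_BM_B$, gives the familiar bound
$$\det\sum_B s_BM_B\ge\prod_B s_B^{t_B}.$$
With $a=(L_B+1)/2$, Stirling's lower bound gives $Es_B^{-L_B/2}=a^{L_B/2}\sqrt\pi/\Gamma(a)\le e^{L_B}$. Hence $Es_B^{-t_B/2}\le e^{t_B}$.

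By (F4), the marginal density of the projection of $y$ on $V$ is thus at most $(2\pi)^{-r/2}e^r(\det K^V)^{-1/2}$. By (F3),
$$\kappa(f)\ge\tfrac12\sum_{\lambda_i\ge1}\log\lambda_i-\tfrac32r .$$
The lemma follows from $\log(1+x^2)\le\min(1,x^2)+2\log_+x$. ∎

**Lemma A.3** *Suppose that $u^TKu\le\alpha|u|^2+\alpha^2b$ for all $u\in\mathcal C$, where $\alpha\ge1$ and $b\ge0$. Then $A(f)\le8\alpha\{\kappa(f)+b\}$.*

PROOF. Take $u$ from (9) with $z=f$. Then $|u|^2\le2A(f)$ and $\langle u,f\rangle=A(f)+|u|^2/2$. Apply (F3) with $g(y)=t\langle u,y\rangle$ and $t=1/(4\alpha)$. By (F4),
$$\kappa(f)\ge t\langle u,f\rangle-\frac{t^2|u|^2}2+\sum_B\frac{L_B+1}2\log\big(1-t^2\tau_B^2|X_B^Tu|^2\big)\ge tA(f)-t^2u^TKu .$$
The last expression is at least $A(f)/(8\alpha)-b/16$. ∎

PROOF OF THEOREM 3.3. By (F4) and Jensen's inequality,
$$U_\tau(0)=-\log E\det\Big(I+\sum s_BK_B\Big)^{-1/2}\le\tfrac12\log\det(I+K_\tau).$$
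With (11), this gives the upper bound in (4).

Let $P_B$ be the summands in the definition of $\Delta$, and put $w_B=\tau_B^2\operatorname{tr}(X_BX_B^T)$. Then $w_BP_B\preceq K_B\preceq2w_BP_B$. Let $S=\{B:w_B>\Delta^{-1/2}\}$ and $L_S=\sum_{B\in S}L_B$. For $u\in\mathcal C_\tau$,
$$u^TK_\tau u\le2\sqrt\Delta\,|u|^2+2L_S .$$

The matrix $H=\Delta^{-1/2}\sum_{B\in S}P_B$ satisfies $H\preceq K_\tau$. It has rank at most $L_S$, trace $L_S/\sqrt\Delta$ and norm at most $\sqrt\Delta$. If its eigenvalues above one carry half of the trace, there are at least $L_S/(2\Delta)$ of them. Otherwise, by Cauchy–Schwarz, the squares of the remaining eigenvalues sum to at least $L_S/(4\Delta)$. In both cases, monotonicity of eigenvalues and Lemma A.2 give $L_S\le C\Delta\kappa_\tau(f)$.

Lemma A.3 with $\alpha=2\sqrt\Delta$ now gives $A_\tau(f)\le C\sqrt\Delta\,\kappa_\tau(f)$. Together with Lemma A.2, this is the lower bound in (4). The risk bound follows from Theorem 3.2(ii) and (iii). ∎

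PROOF OF THEOREM 3.4. For $Q\in\mathcal D_j$, $j\le J_n$, put $w_Q=n_Q\tau_j^2$. Call $Q$ *heavy* if $w_Q>1$ and *light* otherwise. Let $H$ be the number of heavy cubes.

*Step 1: $u^TK_\tau u\le C(|u|^2+H)$ for $u\in\mathcal C_\tau$.* By (W1), at most $CH$ blocks contain a wavelet whose support meets a heavy cube of its own level. Each of them contributes at most $L+1$. By (W1) and Cauchy–Schwarz, the other blocks contribute at most
$$C\sum_{Q\text{ light}}w_Q\sum_{x_i\in Q}u_i^2 .$$
Along the cubes containing a given point, $w_Q$ shrinks at each level by a factor of at least $2^{2\gamma}$. The weights of the light ones therefore sum to at most $(1-2^{-2\gamma})^{-1}$, which proves the claim.

*Step 2: $H\le C\{1+\log\det(I+K_\tau^2)\}$.* The levels below $h$ contain a bounded number of cubes. For each $h\le j\le J_n$, use (W1) to select a family $\mathcal H_j$ of heavy cubes of level $j$ such that no wavelet support of level greater than $j-h$ meets two of them. It can be chosen to contain a fixed positive fraction of the heavy cubes of that level. So $H\le C(1+r)$, where $r=\sum_j\#\mathcal H_j$.

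Let $Q\in\mathcal H_j$. By (W1) and (W2), some $g$ of level in $(j-h,j]$ satisfies $\sum_{x_i\in Q}|\varphi_g(x_i)|\ge cn_Q$. Let $v_Q$ have entries $\operatorname{sign}\varphi_g(x_i)\,\mathbf 1\{x_i\in Q\}$. Write $K_{>j}$ for the part of $K_\tau$ coming from the levels above $j$. Since $\tau\in\mathcal W_\gamma$ and $Q$ is heavy,
$$v_Q^T(K_{>j-h}-K_{>j})v_Q\ge c\tau_j^2n_Q^2,$$
$$v_Q^T(I+K_{>j})v_Q\le n_Q+Cn_Q^2\sum_{l>j}\tau_l^2\le C\tau_j^2n_Q^2 .$$
By the choice of $\mathcal H_j$, neither quadratic form has cross terms between the vectors $v_Q$, $Q\in\mathcal H_j$. So on their span, which has dimension $\#\mathcal H_j$, the form $I+K_{>j-h}$ is at least $1+c$ times the form $I+K_{>j}$.

Let $V$ be the span of the vectors $v_Q$ of all levels, and put $b_j=\log\det(I+K_{>j})^V$. This sequence is nonnegative and nonincreasing. The min-max principle gives $b_{j-h}-b_j\ge c\,\#\mathcal H_j$. Summing over $j$ and using interlacing,
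$$cr\le hb_0\le h\sum_{i\le\dim V}\log(1+\lambda_i).$$
Now $\dim V\le r$, and for each $\eta>0$ there is $C_\eta$ such that $\log(1+x)\le\eta+C_\eta\log(1+x^2)$ for all $x\ge0$. Taking $\eta=c/(2h)$ proves the claim.

*Step 3.* Steps 1 and 2 and Lemmas A.2 and A.3 give (5). By Theorem 3.2, both estimators then have risk at most $C\mathcal O(f)/n$. Here $q\log(n+m)\le C\log^3n$. Hadamard's inequality and (W1) give
$$\log\det(I+K_\tau)\le\sum_j\sum_{g\in G_j}\log\Big(1+(L+1)\tau_j^2\sum_i\varphi_g(x_i)^2\Big)\le C\sum_Q\log(1+w_Q).$$
With the upper bound in (4), this proves (6). ∎

PROOF OF THEOREM 3.5. Every design satisfies the assumption with $\delta=d$ and $D_0=1$, so it suffices to prove the general statement. Constants here may depend on the same quantities as $C'$.

Let $J$ be the largest integer with $2^J\le n^{1/(2s'+\delta)}$. Put $a=s-d/p$, $k=2^{J\delta}$ and $v=2^{-Js'}$, so that $k\le nv^2\le Ck$. The coefficients of $f\in\mathcal B^s_p(\rho)$ at level $j$ have $\ell_p$ norm at most $\rho vk^{1/p}2^{-(j-J)a}$. For the levels between $0$ and $J_n$ set
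$$\tau_{J-i}=v2^{i(a+\gamma)},\qquad\tau_{J+i}=v2^{-i\gamma},\qquad i\ge0 .$$
Then $\tau\in\mathcal W_\gamma$. We show that both terms in the infimum in (6) are at most $Ck$.

Level $J+i$ contributes at most $n\tau_{J+i}^2\le Ck2^{-2i\gamma}$ to the double sum. Level $J-i$ has at most $D_0k2^{-i\delta}$ nonempty cubes, so by concavity it contributes at most $Ck2^{-i\delta}(1+i)$. Both bounds sum to at most $Ck$.

To bound $A_\tau(f)$, keep some of the coefficients of $f$ and bound the block norms by $\ell_1$ norms.

- At level $J-i$, $i\ge0$, keep the coefficients whose wavelets do not vanish on the design. There are at most $Ck$ of them, so their $\ell_1$ norm is at most $Cvk2^{ia}$. Their penalty is at most $Ck2^{-i\gamma}$.
- At level $J+i$, $i\ge1$, keep those larger in modulus than $\rho v2^{-i\eta}$. If $p=\infty$, take $\eta=a$, so that none is kept. If $p<\infty$, use $ap>\gamma$ to choose $\eta>0$ with $\xi=ap-\eta(p-1)-\gamma>0$. The kept coefficients have $\ell_1$ norm at most $\rho vk2^{-i(ap-\eta(p-1))}$. Their penalty is at most $\rho k2^{-i\xi}$.

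By (W1), the discarded terms, including the levels above $J_n$, sum at each design point to at most $Cv+C2^{-aJ_n}\le Cv$ in modulus. Hence $A_\tau(f)\le Cnv^2+Ck\le Ck$. Since $\log^3n\le Ck$, the risk is at most $Ck/n\le Cn^{-2s'/(2s'+\delta)}$. ∎

PROOF OF PROPOSITION 4.1. Let $\eta>0$ be small. Constants below may depend on $s$ but not on $\eta$, and $n$ is large given $\eta$. Let $k=2^j$ be the smallest power of two with $nk^{-2s-1}\le\eta\log n$. Then $k^{2s+1}\le n$. Put
$$f=1+k^{-s}\sum_{g\in G_j}\varphi_g\in\mathcal B^s_p(1),\qquad b=nk^{-2s}\le\eta k\log n .$$

Products of two $\psi_g$ of level at most $j$ have Lipschitz constant at most $Ck^2$. So the Gram matrix of the vectors $n^{-1/2}\psi_g$ of these levels differs from the identity by at most $Ck^3/n=o(1)$ in operator norm. In particular $|f-1|^2\le2b$. Using $\tau=(1,0,\dots,0)$ in (4) and Theorem 3.2(ii), we get $E\kappa_{\hat\tau}(f)\le C\eta k\log n$.

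We claim that $\kappa_\tau(f)\ge ck\log n$ for all $\tau\in\mathcal T$ with $\tau_j>0$. Put $\xi=(s-1-\gamma)/2$. If $\tau_0\ge k^{-1-\xi}$, then $K_\tau$ has $k$ eigenvalues of size at least $n\tau_j^2/k\ge k^{2\xi}$, and Lemma A.2 applies. Otherwise, the constant vector $u$ with entries $c_1k^{1+\xi}/n$ belongs to $\mathcal C_\tau$ for a small constant $c_1$. Then
$$A_\tau(f)\ge\langle u,f\rangle-|u|^2/2\ge ck^{1+\xi},$$
and (5) applies.

For small $\eta$, Markov's inequality now gives $P(\hat\tau_j=0)\ge1/2$. On this event the estimator uses only the levels below $j$, so $|\hat f_{\hat\tau}-f|^2\ge b/2$. Finally, $b/n$ is of order $(\log n/n)^{2s/(2s+1)}$. ∎

PROOF OF PROPOSITION 4.2. The eigenvalues of $XX^T=(\min(i,k))$ are $\{2\sin((2i-1)\pi/(4n+2))\}^{-2}$, which are of order $n^2/i^2$. Hence $U_\tau(0)\le\frac12\log\det(I+K_\tau)\le Cn\tau$. By Lemma A.2, $\kappa_\tau(f)\ge c\lfloor\min(n\tau,n)\rfloor$.

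We have $f=Xb$ with all $b_k=1/n$. The standard Laplace density $\pi$ satisfies
$$\int\frac{\pi(x)^2}{\pi(x+t)}\,dx=\tfrac23e^t+\tfrac13e^{-2t}\le e^{2t^2},\qquad t\ge0 .$$
Put $g(\beta)=e^{-|X\beta|^2/2}\le1$. By Cauchy–Schwarz,
$$e^{-2U_\tau(0)}=\Big(\int g\,\pi_\tau\Big)^2\le\int g\,\pi_\tau(\cdot+b)\int\frac{\pi_\tau^2}{\pi_\tau(\cdot+b)}\le e^{-U_\tau(f)}e^{2/(n\tau^2)} .$$
By (11), $\kappa_\tau(f)\le Cn\tau+2/(n\tau^2)$. Taking $\tau=n^{-2/3}$ gives $\mathcal O(f)\le Cn^{1/3}$, and Theorem 3.2(ii) gives the first assertion.

The same theorem and the lower bound on $\kappa_\tau$ show that $\hat\tau\le Cn^{-2/3}$ with probability at least $3/4$. By Kolmogorov's inequality, $\max_k|\sum_{i\ge k}\varepsilon_i|\le2\sqrt n$ with probability at least $3/4$. Suppose that both events occur, and consider the last $w=\lceil n^{5/6}\rceil$ indices.

If $\hat\beta_k=0$ for all of them, the fit is constant there and $|\hat f_{\hat\tau}-f|^2\ge cw^3/n^2\ge c\sqrt n$. If $\hat\beta_k\ne0$ for one of them, then by (9) the residuals with $i\ge k$ sum to $\pm1/\hat\tau$. In that case
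$$|\hat f_{\hat\tau}-f|^2\ge(1/\hat\tau-2\sqrt n)^2/w\ge c\sqrt n .\qquad∎$$

PROOF OF PROPOSITION 4.3. Let $f=\eta m^{1/4}$, with a small constant $\eta$. Taking $\tau=f$ in (4) gives $\mathcal O(f)\le C\log m$.

By (F4), the marginal law of $y$ is a mixture of the laws $N(0,1+\tau^2S)$ with $S\sim\chi^2_{2m}$. Its density is everywhere at most $C/(\tau\sqrt m)$. For $\tau=f/\sqrt m$ and large $m$, it is at least $c/f$ on $|y|\le2f$. This event has probability at least $1/2$, and on it $1/\hat\tau\ge c\sqrt m/f\ge2f$ if $\eta$ is small. Since $\hat f_{\hat\tau}$ is $y$ soft-thresholded at $1/\hat\tau$, it then equals zero. The risk is therefore at least $f^2/2=\eta^2\sqrt m/2$. ∎
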